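# Finite-dimensional long-time dynamics of interacting adaptive exponential stochastic spiking neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean-field equation of a network of adaptive exponential neurons that spike at rate $ce^v$ and interact without delay. Let $b$ be the subthreshold adaptation parameter, and assume either $|b|<1$ and $c\ge1$, or $b>-1$ and $c>2$. For every coupling strength, we prove that the equation has a global attractor of finite fractal dimension. On this attractor the network obeys an exact firing-rate model: finitely many exponential filters of the population rate solve a closed system of ODEs, and they determine the joint law of voltage and adaptation. The same filters recover the empirical law of a finite network, with an error that vanishes as size and time grow. For weak coupling and initial laws with a third moment, we obtain exponential convergence to a unique equilibrium and propagation of chaos uniformly in time. Finally, we prove the conjecture of Aymard, Campillo and Veltz on the isolated neuron for $b>-1$, and show that it fails for $b<-1$.

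## 1. Introduction

The activity of a neural population is usually modelled by a few differential equations for its firing rate. The mean-field limit of a spiking network is instead a nonlinear transport equation, whose state is a whole distribution. Can a firing-rate model be exact, or is some microscopic information always lost?

Aymard, Campillo and Veltz [1] introduced a network of two-dimensional (2D) neurons with adaptation, explosive voltage dynamics and random spiking. They derived its mean-field equation heuristically and observed collective oscillations numerically. For the adaptive exponential neuron [5] with spiking rate $e^v$, they conjectured that an isolated neuron converges exponentially fast to a unique invariant density. They also expected a unique attracting equilibrium at weak coupling, and asked whether chaos propagates.

Veltz [22] proved well-posedness in the presence of a synaptic delay, existence of stationary solutions, and ergodicity of the isolated neuron, with a geometric rate for its embedded chain. He allows a class of nonlinearities. For the exponential one, in our normalisation, his assumptions give $b=1/\tau$ and $\tau>3$. The stability of the nonlinear equation is not addressed there.

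More is known for scalar neurons, including the mean-field limit [11, 13], convergence at weak coupling [9], local stability [7] and Hopf bifurcations [10]. Other 2D jump models are studied in [8, 12].

Exact firing-rate equations are known for quadratic integrate-and-fire neurons [18, 20], also with a special form of adaptation [21]. They rest on an algebraic structure. For adaptive exponential neurons, the available reductions are approximations, such as moment closure [19] or spectral truncation [3]. Finite dimensionality is not automatic: some elapsed-time population models have families of periodic solutions parametrised by a function [6].

In this article we prove that, under assumption (H) below, an exact finite reduction of the long-time dynamics exists at every coupling strength. The assumption covers the parameters for which oscillations are reported in [1]. The proof rests on two estimates. First, the sensitivity of a neuron to its initial state decays exponentially, because the survival probability compensates for the explosion of the flow. Second, the firing rate responds to a change of current only through a low-pass filtered version of that change. This provides compactness although the equation has no diffusion.

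We combine these estimates with known ideas: Harris' theorem and gradient inequalities in the style of Hairer and Mattingly [14, 15], the covering argument for trajectories [17], and the generic choice of filters or sampling points [2, 16]. Fading memory alone yields approximate models whose size grows with the accuracy [4]. Here the size is fixed.

Section 2 presents the model and the results. Section 3 treats one neuron driven by a prescribed current. Section 4 is devoted to the network.

## 2. The stochastic network and its mean-field equation

### 2.1. Stochastic network

Fix $\tau,\bar w,c>0$ and $b,\bar v,I,J\in\mathbb R$. Between spikes, the state $x_i=(v_i,w_i)$ of neuron $i\le N$ follows
$$\dot v_i=e^{v_i}-v_i-w_i+I,\qquad \tau\dot w_i=bv_i-w_i .$$
Neuron $i$ spikes at rate $\lambda(v_i)=ce^{v_i}$. It then jumps to $\Delta x_i=(\bar v,w_i+\bar w)$, and every other voltage increases by $J/N$. We write $\mu^N_t$ for the empirical measure and $r^N(t)=\mu^N_t(\lambda)$.

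### 2.2. Mean-field equation

For $a\in\mathbb R$, set
$$A=\begin{pmatrix}-1&-1\\ b/\tau&-1/\tau\end{pmatrix},\qquad B_a(x)=Ax+(e^v+a)e_1,\qquad \mathcal L_af=B_a\cdot\nabla f+\lambda\,(f\circ\Delta-f).$$
A *solution* is a narrowly continuous family of probability measures whose rate $r(t)=\mu_t(\lambda)$ is locally integrable and which satisfies
$$\mu_t(f)-\mu_s(f)=\int_s^t\mu_\sigma(\mathcal L_{a(\sigma)}f)\,d\sigma,\qquad f\in C^1_c(\mathbb R^2), \tag{2.1}$$
with $a=I+Jr$. It is *entire* if it is defined on $\mathbb R$ and $\sup_t\mu_t(|x|)<\infty$. Let $\mathcal E$ be the set of entire solutions and $\mathcal A=\{\mu_0:\mu\in\mathcal E\}$. On the set $\mathcal P(\mathbb R^2)$ of probability measures we use the distance
$$d(\mu,\mu')=\sup\{\mu(f)-\mu'(f):\ |f|\le1,\ |\nabla f|\le1\}.$$

### 2.3. Results

The case $c=1$ of our first theorem settles the conjecture of [1] for all $b\ne-1$.

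**Theorem 1 (isolated neuron).** *Let $J=0$ and $c>0$. If $b>-1$, the neuron has a unique invariant probability $\pi$. It has a density, and for some $C,\gamma>0$ the transition kernel satisfies*
$$\|P_t(x,\cdot)-\pi\|_{TV}\le C(1+|x|)e^{-\gamma t}.$$
*If $b<-1$, there is no invariant probability.*

For the network we assume
$$|b|<1\ \text{ and }\ c\ge1,\qquad\text{or}\qquad b>-1\ \text{ and }\ c>2. \tag{H}$$
In physical units, $b$ is the ratio of the adaptation conductance to the leak conductance. It equals $4/30$ in [5]. The oscillations of [1] occur for $b=0.011$ and $c=1$.

**Theorem 2 (any coupling).** *Assume* (H) *and let $I,J\in\mathbb R$. Every initial law with a finite third moment generates a unique solution on $[0,\infty)$. Moreover:*

1. *The set $\mathcal A$ is nonempty and compact, and has finite upper box-counting dimension for $d$. For each $R$, we have $d(\mu_t,\mathcal A)\to0$ uniformly over solutions with $\mu_0(|x|)\le R$.*

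2. *There is an integer $n$ such that, for almost every $k\in(1,\infty)^n$, there exist continuous maps $G:\mathbb R^n\to[0,\infty)$ and $\Pi:\mathbb R^n\to\mathcal P(\mathbb R^2)$ with the following property. For every entire solution, the filtered rates $y_i(t)=\int_{-\infty}^te^{-k_i(t-s)}r(s)\,ds$ satisfy*
$$\dot y_i=-k_iy_i+G(y),\qquad r(t)=G(y(t)),\qquad \mu_t=\Pi(y(t)). \tag{2.2}$$
*Distinct entire solutions have distinct values of $y(0)$.*

3. *For every solution with a finite initial third moment, with the filters started at time $0$, we have $r(t)-G(y(t))\to0$ and $d(\mu_t,\Pi(y(t)))\to0$.*

4. *Let $y_i^N(t)=N^{-1}\sum_{T\le t}e^{-k_i(t-T)}$, where $T$ runs over all spike times of the network. If $\sup_N\mathbb E\mu_0^N(|x|)<\infty$, then*
$$\lim_{\min(N,t)\to\infty}\mathbb E\,d\big(\mu^N_t,\Pi(y^N(t))\big)=0 .$$

**Theorem 3 (weak coupling).** *Assume* (H) *and fix $I$. There are $J_0,\gamma>0$ such that, for $|J|\le J_0$, there is a unique stationary solution $\mu_*$, and $\mathcal A=\{\mu_*\}$. If $\mu_0$ has a finite third moment, then*
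$$d(\mu_t,\mu_*)+\int_t^{t+1}|r-\mu_*(\lambda)|\le C(\mu_0)e^{-\gamma t}.$$
*If moreover the neurons are initially independent with law $\mu_0$, then $\sup_{t\ge0}\mathbb E\,d(\mu^N_t,\mu_t)\to0$ as $N\to\infty$.*

**Remark.** The objects $n$, $G$ and $\Pi$ depend on the parameters, including $I$ and $J$, and are not explicit. We do not claim that every solution of the ODE in (2.2) comes from the network.

## 3. A neuron driven by a prescribed current

A *current* is a function $a$ with $\|a\|_*=\sup_t\int_t^{t+1}|a|<\infty$. A function given on an interval is extended by zero. Let $X$ be the neuron with generator $\mathcal L_{a(t)}$, and $P_{s,t}$ its transition kernel.

Given $(s,x)$, let $x(\sigma)=\Phi_{s,\sigma}x$ solve $\dot x=B_{a(\sigma)}(x)$ up to its explosion time $\zeta$. Put
$$\Lambda(\sigma)=\int_s^\sigma\lambda(v(\sigma'))\,d\sigma',\qquad S=e^{-\Lambda},\qquad p=\lambda S,$$
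with $S=p=0$ from time $\zeta$ on. Since $\dot x=Ax+(\lambda/c+a)e_1$, the trajectory cannot explode while $\Lambda$ stays bounded. Hence a spike always precedes an explosion, and $p$ is the density of the first spike time.

We assume $b>-1$ unless stated otherwise. The positive constants $C,\gamma$ may change from line to line. They depend on the parameters of the neuron and on an upper bound for $\|a\|_*$, or for $\|a\|_\infty$ when $a$ is assumed bounded. Moment bounds are obtained from Dynkin's formula by stopping and Fatou's lemma.

### 3.1. Moments

We need a weight that is controlled both by the process and by the explosive flow alone.

**Lemma 4.** *There are $C^1$ functions $Q,U\ge1$ with bounded gradients, such that $Q\asymp1+|x|$, $U\asymp1+v^-+|w|$, $|\partial_vQ|\le2$, and*
$$\mathcal L_aQ\le C+2|a|-\kappa Q+(C-\varepsilon|v|)\lambda, \tag{3.1}$$
$$B_a\cdot\nabla U\le C+2|a|-\kappa U,\qquad U\circ\Delta-U\le C\mathbf 1_{v\le K}-\mathbf 1_{v>K}. \tag{3.2}$$
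*Here $C,\kappa,\varepsilon,K>0$ do not depend on $a$.*

*Proof.* Let $|x|_\rho^2=v^2+\rho w^2$, with $\rho=\tau/|b|$ if $b\ne0$ and $\rho=\tau$ otherwise. Since $b>-1$, we have $\langle Ax,x\rangle_\rho\le-\kappa_0|x|_\rho^2$ for some $\kappa_0\in(0,1/\tau]$. Take $\varepsilon=\min(1,\kappa_0\sqrt\rho/2)$ and
$$Q=\sqrt{1+|x|_\rho^2}+\varepsilon\sqrt{1+v^2}.$$
Then $Ax\cdot\nabla Q\le\kappa_0-\kappa_0|x|_\rho/2$ and $Q\circ\Delta-Q\le C_0-\varepsilon|v|$. This gives (3.1).

Fix $K\ge\max(2,\bar v,1+(C_0+1)/\varepsilon)$. Choose $\chi\in C^1$ with $|\chi'|\le1$, such that $\chi(v)=v$ for $v\le K$, $|\chi-K|\le1$ on $[K,\infty)$, and $\chi'(v)=-e^{-v/2}$ for large $v$. Set $U(v,w)=Q(\chi(v),w)$. The jump inequality follows from the choice of $K$. For $v\le K$, the flow inequality follows from that for $Q$. For $v>K$,
$$\varepsilon/2\le\partial_1Q(\chi(v),w)\le\varepsilon+(K+1)(1+\rho w^2)^{-1/2},$$
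and therefore
$$B_a\cdot\nabla U\le C+2|a|-\tfrac\varepsilon4e^{v/2}+\varepsilon|w|+Cv-\tfrac{\sqrt\rho}{\tau}|w| .$$
As $\varepsilon\le\sqrt\rho/(2\tau)$, this proves (3.2). ∎

Along the flow, (3.2) gives
$$U(x(\sigma'))\le CU(x(\sigma)),\qquad \sigma\le\sigma'<\zeta. \tag{3.3}$$
In particular, at an explosion $w$ stays bounded and $v\to+\infty$. For each integer $j\ge1$, (3.2) also gives
$$\mathcal L_aU^j\le C(1+|a|)U^{j-1}-\kappa U^j-\lambda U^{j-1}.$$
Use $U^{j-1}\le\delta U^j+C_\delta$ with $\delta$ small, and Gronwall's lemma. We find that spikes do not accumulate and that
$$P_{s,t}U^j\le C\big(1+e^{-\kappa(t-s)/2}U^j\big),\qquad \int_{s\vee(t-1)}^tP_{s,\sigma}(\lambda U^{j-1})\,d\sigma\le CU^j. \tag{3.4}$$

**Lemma 5.** *If $c\ge1$ and $0<t-s\le1$, then $P_{s,t}(\lambda U)\le CU^3\min\{1+\lambda,(t-s)^{-1}\}$.*

*Proof.* Let $\langle w\rangle=((1+|b|/\tau)^2+w^2)^{1/2}$ and $H=e^v\langle w\rangle$. Then $H\le C\lambda U\le C(1+H)$, and
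$$\mathcal L_aH=H\big((1-c)e^v-v-w+a\big)+e^v\frac{w}{\langle w\rangle}\frac{bv-w}\tau+\lambda\,H\circ\Delta\le|a|H+C(1+\lambda)U^2 .$$
Here we used $e^v|b|v/\tau\le vH$ for $v\ge0$, and $e^v|v|\le1$ for $v<0$. By (3.4), $P_{s,t}H\le C(P_{s,\sigma}H+U^3)$ for $\sigma\in[s,t]$. Take $\sigma=s$ for the first bound, and average over $\sigma$ for the second. ∎

**Lemma 6.** *(i) If $\mu$ satisfies (2.1) with a current $a$ and has a locally integrable rate, then $\mu_t=\mu_sP_{s,t}$. (ii) If $a$ is bounded, then $P_{s,t}$ preserves absolute continuity.*

*Proof.* (i) The backward flow is complete, because $-ve^v\le1$. So for $f\in C_c^1$, the function
$$g_\sigma(x)=\mathbb E_{\sigma,x}[f(X_t);\text{ no spike in }(\sigma,t]]$$
is $C^1$ in $x$, with support in a fixed compact set. It solves $\partial_\sigma g+B_a\cdot\nabla g=\lambda g$. Using it as a test function gives
$$\mu_t(f)=\mu_s(g_s)+\int_s^t\mu_\sigma(\lambda\,g_\sigma\circ\Delta)\,d\sigma.$$
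This is the decomposition according to the last spike. Iterating it gives $\mu_t\ge\mu_sP_{s,t}$, and both measures have mass one.

(ii) We argue by induction on the number of spikes. The part of the law with no spike is absolutely continuous, since the flow is a diffeomorphism. Suppose that the part with $j$ spikes is absolutely continuous at all times. Then the time $T$ of spike $j+1$ and the adaptation $W$ just after it have a joint density. The map $(T,W)\mapsto\Phi_{T,t}(\bar v,W)$ is locally Lipschitz. Its Jacobian is $\pm(e^{\bar v}-\bar v-W+a(T))\det D\Phi$, which is nonzero almost everywhere. The area formula concludes the proof. ∎

### 3.2. Loss of memory

We use Harris' theorem in the following form [15, Theorems 1.3 and 3.2]. Suppose that a Markov kernel satisfies $PU\le U/2+K_1$, and that $P(x,\cdot)\ge\delta\nu$ on $\{U\le5K_1\}$ for a probability $\nu$ and some $\delta>0$. Then $P$ strictly contracts the distance $|\mu-\mu'|(1+\beta U)$ between probabilities, where $\beta>0$ and the contraction factor depend only on $K_1$ and $\delta$. It also has an invariant probability that integrates $U$.

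**Proposition 7.** *If $a$ is bounded and $|f|\le U$, then*
$$|P_{s,t}f(x)-P_{s,t}f(x')|\le Ce^{-\gamma(t-s)}\big(U(x)+U(x')\big).$$

*Proof.* By (3.4), the drift condition holds for $P_{s,s+t_1}$ with a fixed $t_1\ge1$. It remains to prove a minorisation on $\{U\le R\}$ with a constant uniform in $a$. We take $s=0$. The idea is that a burst of spikes raises $w$ so much that its timing outweighs the initial condition.

By (3.3), for each $h>0$ the first spike occurs before time $h$ with probability bounded below. It leaves the neuron at $(\bar v,w_0)$ with $|w_0|\le R_1$, where $R_1$ does not depend on $h$. Choose $h\le1/6$ so small that:

- (a) on $[0,6h]$, we have $(e^{tA})_{12}\le0$ and $\varphi(t)=(e^{tA})_{22}$ is strictly decreasing;
- (b) every solution of $\dot z=Az+(a+\omega)e_1$ with $0\le\omega\le e^{z_1}$, started in $\{\bar v\}\times[-R_1-2,R_1+2]$, moves by at most $1$ in time $6h$.

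Condition on the first spike. Consider the paths whose next $m+1$ spikes occur at times
$$\theta-s_1<\dots<\theta-s_{m-1}<\theta<T,\qquad 0<s_i<\epsilon,\quad\theta\in[2h,4h],\quad T\in[5h,6h].$$
If $\epsilon=\epsilon(m)<h$ is small, the state at time $\theta$ is $(\bar v,m\bar w+w_1)$ with $|w_1|\le R_1+2$. On $[\theta,T)$, write $x(t)=m\bar w\,e^{(t-\theta)A}e_2+z(t)$. By (a) we have $v\le z_1$, so (b) applies to $z$. The adaptation just after $T$ is therefore
$$W=m\bar w\,\varphi(T-\theta)+O(1),$$
uniformly in $m$.

As $\theta$ varies, $T-\theta$ covers $[2h,3h]$. For a fixed large $m$, the range of $\theta\mapsto W$ thus contains a unit interval $\mathcal W$ that does not depend on $x$, $a$, the first spike, the $s_i$ or $T$.

All these paths stay in a fixed compact set. Hence the density of their spike times is bounded below, and $\theta\mapsto W$ is $L$-Lipschitz with a uniform $L$. An $L$-Lipschitz function pushes Lebesgue measure to a measure that dominates $L^{-1}$ times Lebesgue measure on its range. By the strong Markov property,
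$$P_{0,t_1}(x,\cdot)\ge\delta\int_{5h}^{6h}\!\int_{\mathcal W}P_{T,t_1}\big((\bar v,W),\cdot\big)\,dW\,dT .$$
All the kernels $P_{s,s+t_1}$ thus contract the same distance by the same factor. We compose them, and use (3.4) for the remaining time. ∎

*Proof of Theorem 1.* Let $b>-1$ and $a=I$. By Harris' theorem and Proposition 7, $P_{t_1}$ has an invariant probability $\pi$ that attracts every initial law. So $\pi$ is unique, and $\pi P_t=\pi$ for all $t$. Proposition 7 gives the rate. Starting from a Gaussian law and using Lemma 6(ii), we see that $\pi$ is a total variation limit of absolutely continuous laws. Hence it has a density.

Let $b<-1$. Then $A$ has eigenvalues $\nu_+>0>\nu_-$, and $(e^{tA})_{12}=-(e^{\nu_+t}-e^{\nu_-t})/(\nu_+-\nu_-)$. Consider the flow started at $(\bar v,W)$. As long as $v\le\bar v+1$, variation of constants gives
$$v(t)\le\bar v-\Big(\frac W{\nu_+-\nu_-}-C\Big)(e^{\nu_+t}-1).$$
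For large $W$ this holds for all $t$, and then $\Lambda(\infty)<\infty$. From any state, a burst of spikes reaches such a $W$ with positive probability. Hence $\mathbb P_x(v_t\to-\infty)>0$ for every $x$, which excludes a stationary law. ∎

### 3.3. Dependence on the initial state

Fix $t$, a locally Lipschitz function $f$, and a Borel function $\phi$ supported in $[t-1,t]$. With $T_i$ the spike times in $(s,t]$, define
$$u(s,x)=\mathbb E_{s,x}\Big[f(X_t)+\sum_i\phi(T_i)\Big]=P_{s,t}f(x)+\int_s^t\phi(\sigma)P_{s,\sigma}\lambda(x)\,d\sigma .$$

**Proposition 8.** *Assume* (H). *If $|\phi|\le\alpha$, $|f|\le\alpha U$ and $|\nabla f|\le\beta U$, then $u(s,\cdot)$ is locally Lipschitz and*
$$|u(s,\cdot)|\le C\alpha U,\qquad|\nabla u(s,\cdot)|\le C\big(\alpha+\beta e^{-\gamma(t-s)}\big)U .$$

*Proof for $|b|<1$ and $c\ge1$.* Set $u_0=0$ and
$$u_{m+1}(s,x)=S(t)f(x(t))+\int_s^tp(\sigma)\big[\phi(\sigma)+u_m(\sigma,\Delta x(\sigma))\big]d\sigma. \tag{3.5}$$
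By (3.4), $|u_m|\le C\alpha U$ and $u_m\to u$ pointwise. If $\zeta\le t$, the terminal terms below are absent and the integrals stop at $\zeta$.

*Step 1: the variational equation.* Let $\xi$ solve the linearised flow, and let $\partial_\xi$ denote the derivative in $x$ in the direction $\xi(s)$. Put
$$\eta=S\xi,\qquad g=\partial_\xi\log p=\xi_1-\partial_\xi\Lambda,\qquad \ell=1+(c-1)e^v\ge1 .$$
Since $\dot\xi_1=(e^v-1)\xi_1-\xi_2$ and $\lambda'=\lambda$, we obtain
$$\dot\eta_1=-\ell\eta_1-\eta_2=S\dot g,\qquad \dot\eta_2=\frac{b\eta_1-\eta_2}\tau-\lambda\eta_2. \tag{3.6}$$
The expanding term $e^v\xi_1$ has disappeared. As $|b|<1$, we can fix $q>\tau$ with $q|b|<\tau$. Set
$$Y=|\eta_1|+q|\eta_2|,\qquad D=\ell|\eta_1|+(1+q)|\eta_2|.$$
Then $D\ge\max(Y,|\dot\eta_1|)$, and for some $\gamma\in(0,1/2]$,
$$\dot Y\le-4\gamma D-q\lambda|\eta_2| .$$

*Step 2: a weight.* Let $M\ge\|a\|_*$ and $\delta=\gamma/(1+M)$. By (3.2), if $K'$ is large, then $V=U+K'$ satisfies
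$$B_a\cdot\nabla V+\lambda(V\circ\Delta-V)^+\le\delta(1+|a|)V .$$
For a constant $L\ge\max(1,1/q)$ to be chosen, solve backward in time
$$\dot\omega=\big(2\gamma-\delta(1+|a|)\big)\omega-L\alpha,\qquad\omega(t)=L(\alpha+\beta).$$
Then $L\alpha\le\omega(\sigma)\le CL(\alpha+\beta e^{-\gamma(t-\sigma)})$. Along the flow, $\Omega(\sigma,x)=\omega(\sigma)V(x)$ satisfies $\dot\Omega+\lambda(\Omega\circ\Delta-\Omega)^+\le2\gamma\Omega$. Using $q|\eta_2|\le Y\le D$ and integrating $(Y\Omega)'$, we get
$$(Y\Omega)(t)+\int_s^t\big(2\gamma D\,\Omega+q\lambda|\eta_2|\,\Omega\circ\Delta\big)d\sigma\le Y(s)\,\Omega(s,x). \tag{3.7}$$

*Step 3: induction.* Suppose that $u_m(\sigma,\cdot)$ is locally Lipschitz with $|\partial_wu_m|\le q\Omega$ for all $\sigma\le t$. We regularise (3.5) in two ways.

First, we mollify $f$ and $u_m(\sigma,\bar v,\cdot)$. Since $\nabla U$ is bounded, this multiplies their bounds by a factor that tends to $1$. Second, we replace $S$ by $S\psi(\Lambda-l)$, also inside $p$. Here $\psi$ is smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Only bounded pieces of trajectory then contribute, so the expression is $C^1$ in $x$. The bounds below are uniform in $l$.

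The terms where $\partial_\xi$ falls on $f$ or $u_m$ are at most
$$(Y\Omega)(t)+\int_s^tq\lambda|\eta_2|\,\Omega\circ\Delta\,d\sigma .$$
Because $p\,d\sigma=S\,d\Lambda$, the terms where it falls on $S$, $p$ or the cutoff are at most
$$C\alpha\Big(\int_s^tp\,|g|\,U\,d\sigma+\sup_\sigma\,US|\partial_\xi\Lambda|\Big), \tag{3.8}$$
with $U$ evaluated at $x(\sigma)$. By (3.6) and the monotonicity of $S$,
$$|g(\sigma)|\le|\xi_1(s)|+\int_s^\sigma\frac DS,\qquad S|\partial_\xi\Lambda|\le|\eta_1|+S|g|\le2|\xi_1(s)|+2\int_s^\sigma D .$$
Now use (3.3), Fubini's theorem and $\int_\sigma^tp\le S(\sigma)$. They bound (3.8) by
$$C_1\alpha\Big(U(x)|\xi_1(s)|+\int_s^tDU\,d\sigma\Big),$$
where $C_1$ does not depend on $L$ or $m$. Choose $L$ with $2\gamma L\ge C_1$. Since $\Omega\ge L\alpha U$, inequality (3.7) absorbs the last integral. After removing the regularisations,
$$|\partial_\xi u_{m+1}(s,x)|\le Y(s)\,\Omega(s,x)+C_1\alpha U(x)|\xi_1(s)| .$$
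The choice $\xi(s)=e_2$ closes the induction, and $\xi(s)=e_1$ bounds $\partial_vu_{m+1}$. Let $m\to\infty$.

*Proof for $b>-1$ and $c>2$.* We mollify $f$ and differentiate with all spike times frozen. The tangent vector $\xi$ follows the linearised flow, and $\xi_1$ is reset to $0$ at each spike. The generator of $(X,\xi)$ applied to $|\xi|_\rho^2$ is at most
$$-2\kappa_0|\xi|_\rho^2-(1-2/c)\lambda\xi_1^2.$$
So, for $|\xi(s)|_\rho=1$,
$$\mathbb E|\xi(t)|_\rho^2\le e^{-2\kappa_0(t-s)},\qquad\mathbb E\int_s^t\lambda\xi_1^2\le C .$$
The logarithmic derivative of the density of the spike train is the martingale $\mathcal M=\sum_i\xi_1(T_i-)-\int_s^t\lambda\xi_1$. Hence $\mathbb E\mathcal M^2\le C$. By (3.4) and the Markov property, $Z=f(X_t)+\sum_i\phi(T_i)$ satisfies $\mathbb EZ^2\le C\alpha^2U(x)^2$.

Restrict $\mathbb EZ$ to paths with at most $l$ spikes, and insert the factor $\psi(l^{-1}\int_s^t\lambda-1)$. The result is $C^1$ in $x$, and its derivative is at most
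$$\mathbb E|\nabla f(X_t)\cdot\xi(t)|+\mathbb E|Z\mathcal M|+C\,\mathbb E\Big[|Z|\Big(\int_s^t\lambda\xi_1^2\Big)^{1/2}\Big].$$
Apply the Cauchy–Schwarz inequality and let $l\to\infty$. ∎

**Corollary 9.** *Assume* (H) *and $|f|,|\nabla f|,|\phi|\le1$. If $a$ is bounded, or if $t-s\le1$, then*
$$|u(s,x)-u(s,0)|+|\nabla u(s,x)|\le Ce^{-\gamma(t-s)}U(x).$$

*Proof.* For $t-s\le2$, this is Proposition 8. Otherwise $u(s)=P_{s,t-1}u(t-1)$, and Proposition 7 bounds the first term. Let $t'=(s+t)/2$. Apply Proposition 8 on $[s,t']$ to the function $u(t',\cdot)-u(t',0)$, with $\phi=0$, $\alpha=Ce^{-\gamma(t-t')}$ and $\beta=C$. ∎

### 3.4. Dependence on the current

**Proposition 10.** *Assume* (H). *Let $\mu,\mu'$ be the laws of neurons driven by currents $a,a'$ with $\|a\|_*,\|a'\|_*\le M$. Let $r,r'$ be their rates, and suppose that $(\mu_s+\mu'_s)(U^2)<\infty$. Suppose also that $\|a\|_\infty\le M$ or that $t-s\le1$. Set*
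$$\theta(\sigma)=\int_s^\sigma e^{-(\sigma-\sigma')}(a'-a)(\sigma')\,d\sigma',$$
$$\mathcal R=e^{-\gamma(t-s)}|\mu_s-\mu_s'|(U)+\int_s^te^{-\gamma(t-\sigma)}|\theta(\sigma)|\,\mu'_\sigma\big((1+\lambda)U\big)\,d\sigma .$$
*Then, with $C,\gamma$ depending on the currents only through $M$,*
$$\int_{s\vee(t-1)}^t|r-r'|\le C\mathcal R,\qquad d(\mu_t,\mu'_t)\le|\theta(t)|+C\mathcal R .$$

*Proof.* Let $u$ be as in Corollary 9, for the current $a$. By decomposition at the first spike, it solves $\partial_\sigma u+\mathcal L_au+\lambda\phi=0$ along characteristics, and hence in distributions.

Put $\tilde x=x-\theta(\sigma)e_1$ and $\tilde u(\sigma,x)=u(\sigma,\tilde x)$. Since $\dot\theta=a'-a-\theta$ and $\Delta\tilde x=\Delta x$,
$$\begin{aligned}\partial_\sigma\tilde u+\mathcal L_{a'}\tilde u+\lambda\phi={}&e^v(1-e^{-\theta})\,\partial_vu(\tilde x)+\frac{b\theta}\tau\,\partial_wu(\tilde x)+\lambda(v)\big[u(\Delta x-\theta e_1)-u(\Delta x)\big]\\&+\lambda(v)(1-e^{-\theta})\big[u(\Delta x)+\phi-u(\tilde x)\big].\end{aligned}$$
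The difference $a'-a$ no longer appears. Since $|\theta|\le C$, Corollary 9 bounds the right-hand side by $C|\theta|e^{-\gamma(t-\sigma)}(1+\lambda)U$.

We apply Dynkin's formula to $\tilde u$ and the neuron driven by $a'$. To justify this, mollify $u$ in $x$ at scale $\epsilon$. Since $u$ is locally Lipschitz and the current commutes with convolution, the backward equation holds up to $O(\epsilon)$ on compact sets. Stop at the exit from a large ball and let $\epsilon\to0$. Then remove the stopping; the stopped version of (3.4) with $j=2$ provides uniform integrability. We obtain
$$\Big|\mu_t'\big(f(\cdot-\theta(t)e_1)\big)+\int_s^t\phi\,r'-\mu_s'(u(s))\Big|\le C\mathcal R .$$
On the other hand, $\mu_s(u(s))=\mu_t(f)+\int_s^t\phi\,r$, and Corollary 9 gives $|(\mu_s-\mu_s')(u(s))|\le C\mathcal R$. For the first bound, take $f=0$ and $\phi=\operatorname{sign}(r'-r)$ on $[s\vee(t-1),t]$. For the second, take $\phi=0$. ∎

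## 4. Long-time dynamics of the network

We now assume (H). Constants may depend on $I$ and on an upper bound for $|J|$.

### 4.1. Convergence and a priori bounds

By Lemma 6, a solution is the law of the neuron driven by $I+Jr$. In the network, the kicks caused by one spike increase $\mu^N(Q)$ by at most $2|J|/N$. In both cases, by (3.1), the drift of $\mu(Q)$ is at most
$$\mu(\mathcal L_IQ)+2|J|\mu(\lambda)\le C-\kappa\mu(Q)-\tfrac\varepsilon2\,\mu\big((1+|v|)\lambda\big).$$
It follows that, for $s\le t$,
$$\mu_t(Q)+\int_t^{t+1}\mu_\sigma\big((1+|v|)\lambda\big)d\sigma\le C\big(1+e^{-\kappa(t-s)}\mu_s(Q)\big). \tag{4.1}$$
By stopping, the same drift bound shows that the network does not explode and satisfies (4.1) in expectation.

**Lemma 11.** *Let $\mu^l$ be either solutions on $[0,\infty)$, or empirical measures of networks of sizes $N_l\to\infty$. Assume $\sup_l\mathbb E\mu_0^l(Q)<\infty$, and let $t_l\equiv0$ or $t_l\to\infty$. Then a subsequence of $(\mu^l_{t_l+\cdot},r^l(t_l+\cdot))$ converges in law, locally uniformly in the first component and in $L^1_{loc}$ in the second. The limit is almost surely a solution together with its rate. It is entire if $t_l\to\infty$.*

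*Proof.* Let $f\in C_c^2$. Each spike changes $\mu^N(f)$ by $O(1/N)$, and spikes occur at rate $Nr^N$. By Taylor's formula, Doob's inequality and (4.1), the network satisfies (2.1), with $a=I+Jr^N$, up to an error whose supremum over a bounded interval has mean $O(N^{-1/2})$.

Jensen's inequality and (4.1) bound $\mathbb E\int_t^{t+1}r^l\log^+r^l$. Since $|\mu^l(\mathcal L_{I+Jr^l}f)|\le C(1+r^l)$, the processes $\mu^l_{t_l+\cdot}(f)$ are tight, with continuous limits. The maximal inequality for the supermartingale $\mu^l_t(Q)-Ct$ gives compact containment. So the measure-valued processes are tight.

Next, (4.1) gives, for large $R$,
$$\mathbb E\int_t^{t+1}\big(r^l(\sigma)-\mu^l_\sigma(\lambda\wedge R)\big)d\sigma\le C/\log R .$$
This yields the convergence of the rates, and allows us to pass to the limit in (2.1).

If $t_l\to\infty$, the limit satisfies $\sup_t\mathbb E\mu_t(Q)<\infty$. By Fatou's lemma, $\liminf_{m\to\infty}\mu_{-m}(Q)<\infty$ almost surely. Then (4.1) shows that the limit is entire. ∎

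*Proof of well-posedness in Theorem 2.* Existence follows from Lemma 11 with $t_l=0$ and independent initial states. Let $\mu,\mu'$ be two solutions with the same initial law. For $t\le1$, Proposition 10 gives
$$|\theta(t)|\le|J|\int_0^t|r-r'|\le C\int_0^t|\theta(\sigma)|\,\mu_\sigma'\big((1+\lambda)U\big)d\sigma.$$
The weight is integrable by (3.4). By Gronwall's lemma $\theta=0$, so $\mu=\mu'$ on $[0,1]$. We then iterate. ∎

**Lemma 12.** *There is $C_*$ such that every entire solution satisfies*
$$\mu_t\big((1+\lambda)U\big)\le C_*,\qquad r(t')\le r(t)+C_*(t'-t)\quad\text{for }t\le t', \tag{4.2}$$
*and has a continuous rate. Every solution with a finite initial third moment satisfies (4.2) for all large $t$.*

*Proof.* By (4.1), $\int_t^{t+1}r$ is bounded by a constant that does not depend on the solution. This holds for all $t$ in the first case and for large $t$ in the second. For an entire solution, (3.4) gives
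$$\mu_t(U^6\wedge R)\le C+\mu_s\big(R\wedge Ce^{-\kappa(t-s)/2}U^6\big).$$
Let $s\to-\infty$, using tightness, and then $R\to\infty$. This gives $\mu_t(U^6)\le C$. In the second case, (3.4) gives $\mu_t(U^3)\le C$ for large $t$. Lemma 5 now yields the first inequality in (4.2), so the current is bounded. The second inequality follows from
$$\mathcal L_a\lambda\le\lambda\,(a-v-w+\lambda(\bar v))\le C(1+\lambda)U.$$

It remains to prove that the rate of an entire solution is continuous. Fix $t$ and $s=t-\epsilon$, with $\epsilon<1/2$. As in Theorem 1, Proposition 7 and Lemma 6(ii) show that $\mu_s$ has a density.

We claim that $E=\{x:U(x)\le R,\ \zeta(s,x)=t\}$ has zero area. Along trajectories starting in $E$,
$$\frac d{d\sigma}e^{-v}=-1+e^{-v}(v+w-a).$$
This is bounded by (3.3), so $e^{-v}\le C(t-\sigma)$. The derivative therefore tends to $-1$ uniformly, and $|v(\sigma)+\log(t-\sigma)|\le1$ for $\sigma$ near $t$. Thus $\Phi_{s,\sigma}E$ has bounded area. But the Jacobian $\exp\int_s^\sigma(e^v-1-1/\tau)$ tends to infinity uniformly on $E$. This proves the claim.

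Let $T$ be the first spike after $s$. For $|t'-t|<\epsilon/2$,
$$r(t')=\int p_{s,x}(t')\,\mu_s(dx)+\mathbb E\big[P_{T,t'}\lambda(X_T);\,T\le t'\big].$$
The first integrand is continuous at $t$ unless $\zeta(s,x)=t$. It is at most $CU^3/\epsilon$ by Lemma 5. So the first term is continuous at $t$. By Lemma 5 and (3.3), the second term is at most
$$C\mu_s(U^6)^{1/2}\,\mathbb P(T\le t')^{1/2}\le C\sqrt\epsilon.$$
Let $\epsilon\to0$. ∎

The one-sided bound in (4.2) gives
$$\frac1h\int_0^hr-C_*h\le r(0)\le\frac1h\int_{-h}^0r+C_*h. \tag{4.3}$$
So if rates satisfying (4.2) converge in $L^1_{loc}$ to a continuous function, their values at $0$ converge too.

### 4.2. Dimension of the attractor

*Proof of Theorem 2(1).* Lemma 11 shows that $\mathcal A$ is nonempty, compact and uniformly attracting. We now bound its dimension.

Fix $\gamma<1$ for which Proposition 10 holds with $M=|I|+|J|C_*$, and put $\nu=\gamma/2$. For $\mu,\mu'\in\mathcal E$, define
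$$z(t)=\int_{-\infty}^te^{-(t-\sigma)}(r'-r)(\sigma)\,d\sigma,\qquad\delta_t(\mu,\mu')=\int_{-\infty}^te^{-\nu(t-\sigma)}|z(\sigma)|\,d\sigma .$$
Let $s\to-\infty$ in Proposition 10, so that $\theta\to Jz$. By (4.2),
$$\int_{t-1}^t|r-r'|\le C|J|\int_{-\infty}^te^{-\gamma(t-\sigma)}|z(\sigma)|\,d\sigma .$$
Apply this at time $t-i$, multiply by $e^{-\nu i}$, and sum over integers $i\ge0$. Since $\nu<\gamma<1$, we obtain
$$|z(t)|\le\int_{-\infty}^te^{-\nu(t-\sigma)}|r-r'|\,d\sigma\le C_2|J|\,\delta_t . \tag{4.4}$$
Consequently, using also the second bound of Proposition 10,
$$\frac d{dt}\delta_t=|z(t)|-\nu\delta_t\le(C_2|J|-\nu)\,\delta_t,\qquad d(\mu_t,\mu'_t)\le C\delta_t . \tag{4.5}$$
In particular, $\delta_0$ is a bounded metric on $\mathcal E$.

Choose $T$ with $e^{-\nu T}=1/4$. The definition of $\delta_t$, the identity $\dot z=r'-r-z$, and (4.4)–(4.5) give
$$\delta_T\le\tfrac14\delta_0+\|z\|_{L^1(0,T)},\qquad\|z\|_{W^{1,1}(0,T)}\le C_3\,\delta_0 .$$
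The embedding $W^{1,1}(0,T)\subset L^1(0,T)$ is compact. So the ball of radius $C_3\epsilon$ in $W^{1,1}$ splits into $L$ sets of $L^1$-diameter at most $\epsilon/4$. By scaling, $L$ does not depend on $\epsilon$.

Take a subset of $\mathcal E$ of $\delta_0$-diameter at most $\epsilon$. Fix one of its elements $\mu$, and sort the other elements $\mu'$ according to the function $z$. This splits the subset into $L$ pieces of $\delta_T$-diameter at most $\epsilon/2$.

The time shift by $T$ is an isometry from $(\mathcal E,\delta_T)$ onto $(\mathcal E,\delta_0)$. Hence the least number $\mathcal N(\epsilon)$ of sets of diameter at most $\epsilon$ that cover $(\mathcal E,\delta_0)$ satisfies $\mathcal N(\epsilon/2)\le L\,\mathcal N(\epsilon)$. So $\mathcal E$ has upper box-counting dimension at most $\log_2L$. By (4.5), $\mathcal A$ is a Lipschitz image of $\mathcal E$, and obeys the same bound. ∎

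### 4.3. Derivation of the firing-rate equations

*Proof of Theorem 2(2).* Let $n>2\log_2L$, and set $\hat r(k)=\int_0^\infty e^{-k\sigma}r(-\sigma)\,d\sigma$. By (4.4), for each $m\ge0$ the map $\mu\mapsto\hat r^{(m)}(k)$ is Lipschitz on $(\mathcal E,\delta_0)$, uniformly in $k\ge1$.

Call $(k_1,\dots,k_n)$ *bad* if there are $\mu\ne\mu'$ in $\mathcal E$ for which $g=\hat r-\hat r'$ vanishes at every $k_i$. The function $g$ is analytic. It is not identically zero, because the Laplace transform is injective and $\delta_0$ is a metric. So each $k_i$ is a simple zero of some derivative $g^{(m_i)}$. There are then an integer $l$ and compact intervals $K_i\subset(1,\infty)$ with rational endpoints such that $k_i\in K_i$ and $|g^{(m_i+1)}|\ge1/l$ on $K_i$.

There are countably many choices of $l$ and $(m_i,K_i)_{i\le n}$. Fix one. Consider the pairs $(\mu,\mu')$ for which, for every $i$, this lower bound holds and $g^{(m_i)}$ has a zero $k_i(g)\in K_i$. This zero is unique. For two such pairs, with functions $g$ and $\tilde g$,
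$$|k_i(g)-k_i(\tilde g)|\le l\,\big|g^{(m_i)}(k_i(\tilde g))\big|\le l\sup_{K_i}\big|g^{(m_i)}-\tilde g^{(m_i)}\big| .$$
Hence the bad set lies in a countable union of Lipschitz images of subsets of $\mathcal E\times\mathcal E$. Each image has dimension at most $2\log_2L<n$. So the bad set has Lebesgue measure zero.

Let $k$ be outside the bad set. The space $(\mathcal E,\delta_0)$ is compact by Lemma 11. The map $\mu\mapsto y(0)=(\hat r(k_i))_{i\le n}$ is continuous and injective. It is therefore a homeomorphism onto a compact set $\mathcal Y\subset\mathbb R^n$.

By (4.3)–(4.5) and Lemma 12, both $r(0)$ and $\mu_0$ depend continuously on $\mu\in\mathcal E$. They thus define continuous maps $G$ and $\Pi$ on $\mathcal Y$. By Dugundji's theorem, a continuous map from a closed subset of $\mathbb R^n$ to a normed space extends continuously to $\mathbb R^n$, with values in the convex hull of its range. We extend $G$ and $\Pi$ in this way. Since $\mathcal E$ is invariant under time shifts and $\dot y_i=-k_iy_i+r$, we obtain (2.2). ∎

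*Proof of Theorem 2(3) and (4).* Let $t_l\to\infty$. By Lemma 11, a subsequence of the shifted solutions converges to some $\mu^\infty\in\mathcal E$. By (4.1), the remote past contributes uniformly little to the filters, so $y(t_l)\to y^\infty(0)$. By Lemma 12 and (4.3), $r(t_l)\to r^\infty(0)$. Statement (3) now follows from (2.2) and the continuity of $G$ and $\Pi$.

For the network, $y_i^N(t)-\int_0^te^{-k_i(t-s)}r^N(s)\,ds$ is a martingale integral. By (4.1), its variance is at most $C/N$, uniformly in $t$. So if $N_l,t_l\to\infty$, a subsequence of $(\mu^{N_l}_{t_l},y^{N_l}(t_l))$ converges in law to $(\mu_0^\infty,y^\infty(0))$, for a random $\mu^\infty\in\mathcal E$. Since $d$ is bounded and $\mu_0^\infty=\Pi(y^\infty(0))$, statement (4) follows. ∎

### 4.4. Equilibrium and propagation of chaos

*Proof of Theorem 3.* The constants $C_2$ and $\nu$ can be chosen uniformly for $|J|\le1$. Take $J_0=\min(1,\nu/(2C_2))$. By (4.5), $\delta_t\le e^{-\nu(t-s)/2}\delta_s$, and $\delta_s$ is bounded. Letting $s\to-\infty$ shows that $\mathcal E$ has a single element. By shift invariance, it is a stationary solution $\mu_*$.

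Any stationary solution is the invariant law of a neuron driven by a constant current. It integrates $U$ by Section 3.2, and $\lambda$ by definition. It is therefore entire and equals $\mu_*$.

Now compare $\mu_*$ with a solution $\mu'$ that has a finite initial third moment. Choose $s$ after which $\mu'$ satisfies (4.2), and define $z$ and $\delta_t$ with integrals starting at $s$. The derivation of (4.4) and (4.5) applies, with an extra term $Ce^{-\nu(t-s)}$ coming from the initial laws. Thus
$$\frac d{dt}\delta_t\le-\frac\nu2\,\delta_t+Ce^{-\nu(t-s)}.$$
So $\delta_t$ decays exponentially. The same then holds for $d(\mu'_t,\mu_*)$ and for the integrated difference of the rates.

Finally, suppose that $\mathbb E\,d(\mu^{N_l}_{t_l},\mu_{t_l})\ge\epsilon>0$ with $N_l\to\infty$. We may assume that $t_l$ is bounded or tends to infinity. The first case contradicts Lemma 11 and uniqueness. In the second case, Lemma 11 shows that both measures converge to $\mu_*$, which is again a contradiction. ∎

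## 5. Conclusion

Under (H), the long-time behaviour of the network has finitely many degrees of freedom, whatever the coupling strength. These can be read from the population spike train alone. Unlike a moment closure, the resulting firing-rate model retains the full distribution of the adaptation variable on the attractor.

Several questions remain. Our network results do not cover $c<1$, or $b\ge1$ with $c\le2$, and Theorem 1 leaves out $b=-1$. The proof gives no useful value of $n$, and only continuity of $G$. It also does not identify the attractor at strong coupling, so it does not prove the Hopf bifurcation observed in [1].
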